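# A counting proof of consistency for risk estimation by two-stage simulation optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Simulation; Two-stage simulation optimization; Risk measure; Optimal computing budget allocation; Strong consistency

**Abstract**

This paper revisits OCBA-2S, the sequential procedure of Wang, Xu, Hu, and Chen for estimating the fraction of scenarios in which the best decision's performance exceeds a threshold. We give a short proof of its strong consistency. Whenever the estimate is wrong, the procedure simulates a decision whose approximate probability of sign change is at least a positive constant determined by the sample path, and this can happen only finitely often. The setting has finitely many scenarios and decisions, with IID outputs of finite positive variance. A zero sample variance, for which the original formulas are undefined, is replaced by a positive constant. We assume that no scenario has an optimal performance exactly equal to the threshold. The original analysis uses this condition without stating it, and we prove that consistency fails with probability one whenever it is violated.

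## 1. Introduction

The risk of a system often depends on decisions made after a scenario has been revealed. A hospital, for instance, may assign beds once it knows the mix of arriving patients. To find how often the best achievable performance crosses a threshold, an analyst must divide a simulation budget among scenarios and among the decisions in each scenario. Wang, Xu, Hu, & Chen (2023) designed OCBA-2S for this task. It gives each new replication to a decision with the largest revised probability of sign change (RPSC), a score built on the nested simulation rule of Broadie, Du, & Moallemi (2011).

The main theorem of Wang et al. (2023), their Theorem 4.6, states that the resulting estimate is strongly consistent. Theirs is the only proof we know of. It rests on four lemmas, three of which use arguments by contradiction. For a scenario that receives an infinite budget, the lemmas determine which decisions are simulated infinitely often, show that the scenario is eventually classified correctly, and show that its scores vanish. The last lemma shows that every scenario receives an infinite budget.

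Several general approaches to sequential sampling are related. Frazier & Powell (2011) obtain consistency from a condition under which every alternative is sampled infinitely often, a property that OCBA-2S need not have. Vazquez & Bect (2010) prove convergence of the expected improvement algorithm by showing that its largest score has lower limit zero. Locatelli, Gutzeit, & Carpentier (2016) study the thresholding bandit problem, in which each alternative is compared with a threshold separately.

Two analyses are closest to ours. For thresholding bandits, Ouhamma, Degenne, Gaillard, & Perchet (2021) bound the time needed for all sampling indices to pass a given level, and show that errors are unlikely at that level. Our proof is a pathwise argument of the same kind. Their theorem does not apply here, since it requires sub-Gaussian outputs and indices that each depend on one alternative only. Li, Fan, & Hong (2023) analyze greedy ranking and selection by using the lowest running mean of the best alternative as a random boundary, below which a competitor is never sampled again. Our constant $\epsilon$ and Lemma 4.2 adapt that idea. Generating all outputs in advance, and counting selections by the sample size at which they occur, are standard devices in bandit theory (Lattimore & Szepesvári, 2020).

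Our contribution is a proof that directly counts the iterations at which OCBA-2S is wrong. It does not need to show that any particular decision or scenario receives an infinite budget. We work with IID outputs of finite positive variance, replace zero sample variances by a positive constant, and assume that no optimal performance equals the threshold. The printed theorem omits the last condition but is false without it. Within this model, our proof therefore covers every instance in which the theorem is true, including those where a suboptimal decision lies exactly on the threshold.

Sections 2 and 3 describe the problem and the procedure. Section 4 contains the whole consistency proof. Section 5 examines the degenerate cases, and Section 6 concludes.

## 2. Problem formulation

There are $n$ scenarios $\omega_1,\dots,\omega_n$, and scenario $\omega_i$ has decisions $x_{i1},\dots,x_{ik_i}$. Put $k=\max_i k_i$. Each pair $(i,j)$ has an infinite IID sequence of outputs $Y_l(x_{ij};\omega_i)$, $l\ge1$, with mean $\mu_{ij}$ and variance $0<\sigma_{ij}^2<\infty$. The $l$th replication of the pair reveals the $l$th term. Independence between different pairs is not needed.

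For a threshold $\alpha_0$, let

$$
Y^*(\omega_i)=\max_j\mu_{ij},\qquad J_i=\{j:\mu_{ij}>\alpha_0\}.
$$

The risk measure is

$$
P^*=\frac1n\sum_{i=1}^n\mathbb I_{\{Y^*(\omega_i)>\alpha_0\}}=\frac1n\sum_{i=1}^n\mathbb I_{\{J_i\neq\emptyset\}}.
$$

Write $\bar Y_{ij}(m)$ and $\hat\sigma^2_{ij}(m)$ for the sample mean and sample variance of the first $m$ outputs of $(i,j)$. Time $T$ is the moment when $T$ replications have been used in total, and $m_{ij}(T)$ is the number given to $(i,j)$. The estimate at time $T$ is

$$
\hat P^*(T)=\frac1n\sum_{i=1}^n\mathbb I_{\{\hat J_i(T)\ne\emptyset\}},\qquad
\hat J_i(T)=\{j:\bar Y_{ij}(m_{ij}(T))>\alpha_0\}.
$$

Scenario $\omega_i$ is *misclassified* at time $T$ if exactly one of $J_i$ and $\hat J_i(T)$ is empty. If no scenario is misclassified, then $\hat P^*(T)=P^*$.

## 3. The OCBA-2S computing budget allocation procedure

Fix an initial sample size $m_0\ge2$. For $m\ge m_0$, set

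$$
Z_{ij}(m)=\frac{m\,(\bar Y_{ij}(m)-\alpha_0)}{\hat\sigma_{ij}(m)},\qquad
a_{ij}(m)=\frac1{1+Z_{ij}(m)^2}\in(0,1].
\tag{1}
$$

Wang et al. (2023) leave the case $\hat\sigma_{ij}(m)=0$ undefined. In that case we use the denominator $1$, although any positive constant would do. This changes no run on which their formulas are defined. For output distributions without atoms, the case has probability zero.

The approximate probability of sign change at time $T$ is $APSC_{ij}=a_{ij}(m_{ij}(T))$. With $T$ suppressed, the scores are

$$
RPSC_{ij}=
\begin{cases}
APSC_{ij} & \text{if }\hat J_i=\emptyset,\\[4pt]
\dfrac{APSC_{ij}}{\sum_{l\in\hat J_i}APSC_{il}}\displaystyle\prod_{l\in\hat J_i}APSC_{il} & \text{if } j\in\hat J_i,\\[10pt]
0 & \text{otherwise.}
\end{cases}
\tag{2}
$$

These are Eqs. (12)–(14) of Wang et al. (2023), whose Eq. (13) is the case $|\hat J_i|=1$. Since every $APSC$ lies in $(0,1]$ and the weights in (2) sum to one,

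$$
RPSC_{ij}\le APSC_{ij},
\tag{3}
$$

$$
\sum_{j}RPSC_{ij}=\prod_{j\in\hat J_i}APSC_{ij}>0\qquad\text{if }\hat J_i\ne\emptyset.
\tag{4}
$$

**Algorithm 1** (OCBA-2S; Wang et al., 2023).

- **INITIALIZE:** Simulate every pair $m_0$ times.
- **LOOP:** While budget remains, select a pair with the largest RPSC and simulate it once. Ties may be broken by any rule.
- **OUTPUT:** Report $\hat P^*$.

The selection rule does not involve the final budget. As in the original analysis, we therefore consider one infinite run, observed at times $T\ge m_0\sum_i k_i$.

## 4. Analysis of algorithm

We begin with two facts about the output sequences. By the strong law of large numbers, $\bar Y_{ij}(m)\to\mu_{ij}$ and $\hat\sigma_{ij}(m)\to\sigma_{ij}$ with probability one (w.p.1). Hence, w.p.1,

$$
\lim_{m\to\infty}a_{ij}(m)=0\qquad\text{if }\mu_{ij}\ne\alpha_0.
\tag{5}
$$

A random walk whose IID steps have mean zero and finite positive variance is w.p.1 unbounded above and below, for example by the law of the iterated logarithm (Hartman & Wintner, 1941). Applied to the numerator of $Z_{ij}(m)$, this gives, w.p.1,

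$$
\liminf_{m\to\infty}Z_{ij}(m)=-\infty,\quad \limsup_{m\to\infty}Z_{ij}(m)=+\infty\qquad\text{if }\mu_{ij}=\alpha_0.
\tag{6}
$$

Fix a sample path on which all these limits hold. The rest of the argument is deterministic.

Call a triple $(i,j,m)$ with $m\ge m_0$ *misleading* if

$$
\bar Y_{ij}(m)\le\alpha_0<\mu_{ij}\qquad\text{or}\qquad\mu_{ij}<\alpha_0<\bar Y_{ij}(m).
$$

The sample means converge, so there are only finitely many misleading triples. Let $\epsilon\in(0,1]$ be the least value of $a_{ij}(m)$ among them, with $\epsilon=1$ if there are none. Put $\delta=\epsilon^k/k$, so that $0<\delta\le\epsilon$.

**Lemma 4.1.** *If $Y^*(\omega_i)\ne\alpha_0$ and $\omega_i$ is misclassified at time $T$, then $\max_j RPSC_{ij}\ge\delta$ at that time.*

**Proof 4.1.** If $\hat J_i=\emptyset$, there is some $j\in J_i$. Its current triple $(i,j,m_{ij}(T))$ is misleading, so $RPSC_{ij}=APSC_{ij}\ge\epsilon\ge\delta$.

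If $\hat J_i\ne\emptyset$, then $Y^*(\omega_i)<\alpha_0$, so the current triple of every $j\in\hat J_i$ is misleading. By (4), the scores of the scenario sum to at least $\epsilon^k$. There are at most $k$ of them, so one is at least $\delta$. $\square$

Thus an error always produces a large score. The next lemma is needed for the theorem only when some suboptimal decision has mean exactly $\alpha_0$.

**Lemma 4.2.** *If $\mu_{ij}\le\alpha_0<Y^*(\omega_i)$, then $(i,j)$ is selected only finitely often.*

**Proof 4.2.** We have $\liminf_m Z_{ij}(m)=-\infty$, by the strong law if $\mu_{ij}<\alpha_0$ and by (6) otherwise. Choose $M\ge m_0$ with $Z_{ij}(M)<0$ and $a_{ij}(M)<\epsilon$. Consider any time at which $m_{ij}=M$, so that $j\notin\hat J_i$.

If $\hat J_i\neq\emptyset$, then $RPSC_{ij}=0$, while another score is positive by (4). If $\hat J_i=\emptyset$, then the current triple of any $b\in J_i$ is misleading, so $RPSC_{ib}\ge\epsilon>RPSC_{ij}$. In neither case is $(i,j)$ selected. Hence $m_{ij}$ never exceeds $M$. $\square$

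Lemma 4.2 also contains Proposition 4.2 of Wang et al. (2023), which is the case $|J_i|>1$ and $\mu_{ij}<\alpha_0$. The main result now follows by counting.

**Theorem 4.3.** *In the setting of Sections 2 and 3, suppose that $Y^*(\omega_i)\ne\alpha_0$ for every $i$. Then, w.p.1, OCBA-2S classifies every scenario correctly at all sufficiently large times. In particular,*

$$
P\Big(\lim_{T\to\infty}\hat P^*(T)=P^*\Big)=1.
$$

**Proof 4.3.** Call $T$ an *error time* if some scenario is misclassified at $T$. The pair $(i,j)$ selected at an error time has the largest score, so (3) and Lemma 4.1 give

$$
a_{ij}(m_{ij}(T))\ \ge\ RPSC_{ij}\ \ge\ \delta.
$$

If $\mu_{ij}\ne\alpha_0$, then by (5) only finitely many $m$ satisfy $a_{ij}(m)\ge\delta$. Each selection increases $m_{ij}$, so this pair is selected at only finitely many error times. If $\mu_{ij}=\alpha_0$, then $Y^*(\omega_i)>\alpha_0$ by hypothesis, and Lemma 4.2 gives the same conclusion. There are finitely many pairs, and therefore finitely many error times. $\square$

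## 5. Degenerate cases

This section is not used in the proof above. It shows that the hypothesis of Theorem 4.3 loses nothing, and explains our treatment of zero sample variances.

### 5.1. Case 1: An optimal performance on the threshold

In their Proof 4.1, Wang et al. (2023) infer from the strong law that the APSC of an infinitely sampled decision tends to zero. That inference requires $\mu_{ij}\ne\alpha_0$. Theorem 4.3 shows that this restriction is unnecessary for suboptimal decisions. For optimal decisions it cannot be removed in any instance.

**Proposition 5.1.** *In the setting of Sections 2 and 3, suppose that $Y^*(\omega_i)=\alpha_0$ for some $i$. Then, w.p.1, $\hat P^*(T)\ge P^*+1/n$ for infinitely many $T$.*

**Proof 5.1.** Fix a sample path as in Section 4, and let $R(T)$ be the largest score at time $T$. Some pair $(h,j)$ is selected infinitely often, and hence once at each sample size $m\ge m_0$. At that selection, $R(T)\le a_{hj}(m)$ by (3). Since $\liminf_m a_{hj}(m)=0$ by (5) or (6),

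$$
\liminf_{T\to\infty}R(T)=0.
\tag{7}
$$

Consider any scenario $\omega_s$ with $Y^*(\omega_s)>\alpha_0$. By Lemma 4.2, each of its decisions either is selected finitely often or has a sample mean converging to a value above $\alpha_0$. Thus $\hat J_s(T)$ is eventually constant. By Lemma 4.1 and (7), its final value is nonempty.

It remains to show that $\hat J_i(T)\neq\emptyset$ infinitely often. Suppose instead that $\hat J_i(T)=\emptyset$ for all large $T$, and take $b$ with $\mu_{ib}=\alpha_0$. By (6), $\bar Y_{ib}(m)>\alpha_0$ for infinitely many $m$, so $(i,b)$ can be selected only finitely often. Then $RPSC_{ib}=APSC_{ib}$ is eventually a positive constant, contrary to (7).

At infinitely many times, therefore, $\hat P^*(T)$ counts $\omega_i$ as well as every scenario counted by $P^*$. $\square$

### 5.2. Case 2: A vanishing sample variance

One could instead complete (1) by setting $a_{ij}(m)=0$ when $\hat\sigma_{ij}(m)=0$ and $\bar Y_{ij}(m)\ne\alpha_0$. That version of the procedure is not consistent in general.

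Take two scenarios with one decision each, and let $\alpha_0=1/4$. Let the outputs be Bernoulli$(1/2)$ in the first scenario and standard normal in the second, so that $P^*=1/2$. With probability $2^{-m_0}$, all initial outputs of the first scenario are zero. Its score is then zero, while the other score is w.p.1 always positive. The first scenario is never simulated again, and $\hat P^*(T)\to0$ almost surely on this event.

## 6. Conclusions

For finitely many scenarios and decisions with IID outputs of finite positive variance, and with zero sample variances treated as in Section 3, OCBA-2S is strongly consistent if and only if no optimal performance equals the threshold. Consistency follows from a count: each error time forces the selection of a pair with APSC at least $\delta$, and each pair allows only finitely many such selections.

When no mean equals $\alpha_0$, the proof bounds the number of error times by the number of triples $(i,j,m)$ with $a_{ij}(m)\ge\delta$. This quantity depends only on the output sequences. Estimating its distribution under stronger tail assumptions is a possible route to finite-budget guarantees.
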